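# The Hallucination Stage of Softmax Attention Can Last Forever

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attention models trained on factual recall pass through a hallucination stage, in which they ignore the subject of a question and answer from the relation alone. For linear attention this stage is known to end, and experiments have suggested that softmax attention behaves in the same way. We prove that it need not. We give a table with two relations and four answers on which gradient flow, started at or near the standard initialization, converges to the relation-only prediction for one of the relations. A quarter of the facts are never learned, although they stay in the training distribution. The loss has no critical points, and the values alone can drive it to zero for any fixed keys. The failure arises because the head stores common facts as a ranking of tokens, and the rarest facts would close this ranking into a cycle. We also show that any positive weight decay on the key-query parameters restores convergence on every table.

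## 1 Introduction

Asked for the birthplace of a little-known person, a language model often names a plausible but wrong city. It has identified the relation in the question and has made no use of the subject.

Nichani, Lee and Bietti [9] explained this behavior as a stage of training. On a synthetic factual recall task, their linear attention head first learns the distribution of the answer given the relation, and later reaches zero loss. Their softmax experiment shows a similar intermediate stage. On this account, a model that hallucinates a fact from its training distribution has simply not been trained for long enough.

We ask whether this remains true for the softmax: *does the hallucination stage always end?* There is good reason to expect so. For any fixed keys, training the values is a separable logistic regression, so the flow has no local minimum or saddle at which to stop. The answer is nevertheless no.

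Our contributions are the following:

- In Section 3 we define a table with four kinds of facts, which satisfies the disjointness assumption of [9].
- In Section 4 we prove that gradient flow from the initialization of [9] hallucinates on this table forever. So does the flow from every nearby initialization. We also show that an open set of initializations fails for every context length, even on a $2\times 2$ table.
- In Section 5 we show that weight decay on the key-query parameters gives convergence to zero loss for every table and every initialization.

The convergence theorem for linear attention therefore has no unregularized softmax counterpart.

## 2 Related Work

**Dynamics of factual recall.** The task and the hallucination stage are from [9, Theorems 5 and 6]. Li, Di, Cao and Gu [5] compare the learning times of gradient flow and spectral gradient flow, also for linear attention. Vural et al. [16] analyze three gradient steps with random embeddings, and Zucchet et al. [17] study plateaus and hallucinations empirically. The closest mechanism to ours is due to Ghosal et al. [1], who show that finetuning on weakly stored facts shifts attention from the subject to the relation. That shift damages held-out facts. Ours prevents the model from ever fitting facts on which it is being trained.

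**Token selection.** With fixed values, gradient descent on softmax attention selects tokens by a margin rule, and the selection may be only locally optimal [13]. Li et al. [4] describe the selection through priorities among tokens. Attention also concentrates under joint training [14, 15]. We borrow this picture of a ranking, along with the logarithmic growth of margins on separable data [12].

**Slow and failed convergence.** Softmax saturation can make policy gradient methods very slow [3, 8], and dominant features can starve others of gradient [10]. Huang et al. [2] find that a flow for in-context recall approaches a saddle, from which a perturbation escapes. Artificial losses can hide bad minima at infinity [11]. We are not aware of an earlier proof that jointly trained softmax attention fails on separable data permanently, robustly, and from the standard initialization. Our estimates use the argument of Łojasiewicz [7], which turns a gradient inequality into a bound on the length of a trajectory.

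## 3 Setup

### 3.1 The Task

We follow [9]. A table assigns an answer $a^*(s,r)\in\mathcal A$ to each subject $s$ and relation $r$. Write $\mathcal A_s$ and $\mathcal A_r$ for the answers that occur with $s$ and with $r$. Throughout, different relations have disjoint answer sets.

A prompt of length $T\ge 3$ contains a pair $(s,r)$ drawn from a distribution $p$, together with $T-3$ independent uniform noise tokens. These appear in random order and are followed by $\mathrm{EOS}$. The target is $a^*(s,r)$.

### 3.2 The Model

We take the model of [9, Section 5] and restore the softmax. The embeddings $\varphi(z)$ are orthonormal, and the trained matrices are $W_{OV}$ and $W_{KQ}$. Each token $z$ then has a *value* $v_z\in\mathbb R^{\mathcal A}$ and a *key* $k_z\in\mathbb R$, given by
$$v_z(a)=\varphi(a)^\top W_{OV}\varphi(z),\qquad k_z=\varphi(z)^\top W_{KQ}\varphi(\mathrm{EOS}).$$
The logits and the prediction are
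$$F(z_{1:T})=\frac{\sum_{t=1}^T e^{k_{z_t}}v_{z_t}}{\sum_{t=1}^T e^{k_{z_t}}},\qquad \hat p(\cdot\mid z_{1:T})=\operatorname{softmax}F(z_{1:T}).$$
We run gradient flow $\dot\theta=-\nabla L(\theta)$ on the population cross entropy, where $\theta=(v,k)$.

The initialization in [9, Assumption 2] has equal keys and constant values. Neither softmax is affected by a constant shift. At every scale, this initialization is therefore equivalent to $\theta=0$.

### 3.3 A Table with Four Kinds of Facts

There are two relations $q,r$, and two groups $\mathcal O,\mathcal H$ of $n$ subjects each.

| Block $j$ | Subjects | Relation | Answer | Weight $P_j$ |
|---|---|---|---|---|
| 1 | $\mathcal O$ | $q$ | 1 | $1$ |
| 2 | $\mathcal H$ | $q$ | 2 | $\delta$ |
| 3 | $\mathcal H$ | $r$ | 3 | $1$ |
| 4 | $\mathcal O$ | $r$ | 4 | $\varepsilon$ |

The distribution $p$ picks a block with probability proportional to its weight, and then a uniform subject in that block. Each group is thus typical for one relation and an exception for the other. The best prediction from the relation $r$ alone is
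$$p^*(\cdot\mid r)=\tfrac{1}{1+\varepsilon}(0,0,1,\varepsilon).$$

## 4 Optimization Dynamics

**Definition 1.** A trajectory *hallucinates forever* if, as $t\to\infty$:

1. on every prompt containing $q$, the probability of the correct answer tends to $1$;
2. on every prompt containing $r$, the prediction tends to $p^*(\cdot\mid r)$, and the attention paid to the subject is $O(1/t)$.

Our main result is that this happens from the standard initialization.

**Theorem 1 (Permanent Hallucination).** Let $T=3$ and $n\ge n_0$, where $n_0$ is an absolute constant. For every sufficiently small $\delta>0$, there are $\varepsilon_0>0$ and a neighborhood of $\theta=0$ with the following property. For all $\varepsilon\in(0,\varepsilon_0)$, gradient flow from every point of this neighborhood hallucinates forever.

The region that traps the flow requires neither many subjects nor short prompts.

**Theorem 2 (An Open Trap).** Fix any $n\ge1$, $T\ge3$, $\delta\in(0,1]$, and any finite noise vocabulary. There are $\varepsilon_0>0$ and a nonempty open set $\mathcal U$ such that, for all $\varepsilon\in(0,\varepsilon_0)$, gradient flow from every point of $\mathcal U$ hallucinates forever.

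**Remarks.** In both theorems, the limiting model gives each fact of block 4 the wrong answer with probability $1/(1+\varepsilon)$. These facts make up a quarter of the table. Because the sets of initializations are open, the failure is not an artifact of symmetry. In particular, Theorem 1 applies with probability tending to one under Gaussian initialization of vanishing variance. Theorem 2 gives failure with positive probability at every positive variance, already for four facts.

**Proof Sketch.** Write $z\succ z'$ when $k_z-k_{z'}$ is large, and let $o\in\mathcal O$ and $h\in\mathcal H$. Training has three stages.

First, blocks 1 and 3 are learned. Each relation sees its common answer more often than any single subject does, so the relations store these answers and attract the attention. This gives $q\succ o$ and $r\succ h$.

Next, block 2 is learned. By now $v_q$ is large, which makes the keys move much faster than the value of $h$. The head therefore lifts $h$ above $q$ and stores answer 2 in $v_h$. The result is the ranking
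$$r\succ h\succ q\succ o.$$
Each prompt is answered by its highest-ranked token, as in a decision list [6]. Storing block 4 in the same way would require $o\succ r$.

Finally, block 4 begins to matter. It limits the preference of $v_r$ for answer 3 over answer 4 to about $B=\log(1/\varepsilon)$. The token $h$ receives far more attention than $o$, and it is nearly neutral between these two answers. It thus dilutes the preference for answer 3 on exactly the prompts where that answer is correct. The head is slightly *worse* than the relation-only predictor, and it improves by raising $k_r$.

Starvation of the subject is not enough to make this permanent. Block 3 can still write its answer into $v_h$ at a rate of order $1/(Bt)$, which is not integrable. However, block 2 keeps lowering the wrong logits of $v_h$ at a rate of order $1/t$, and it lowers the largest of them fastest. For large $B$, continued training on the learned fact erases what the other fact writes.

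The full proofs are in Appendices B and C.

## 5 Restoring Global Convergence

The failure needs unbounded keys, and it disappears when they are penalized.

**Theorem 3 (Global Convergence).** Consider any table with disjoint answer sets, any distribution $p$, and any $T\ge 3$.

1. The loss $L$ has no critical points. With the keys frozen at any value, gradient flow on $v$ satisfies $L\to0$.
2. For every $\gamma>0$ and every initialization, gradient flow on $L+\frac\gamma2\|k\|^2$ satisfies $L\to0$.

Thus the trajectory of Theorem 1 would learn every fact if its keys were frozen at any moment. The proof is in Appendix D.

## 6 Discussion

A softmax head can hallucinate forever on facts that it can represent and on which it is continually trained. Our result has limits. The thresholds on $\delta$ and $\varepsilon$ are not explicit, and the proof needs well-separated frequencies. We follow the flow from zero only for prompts without noise tokens. We also treat only gradient flow on one head with orthonormal embeddings.

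It would be interesting to know how often such cycles arise under power-law frequencies, and whether additional heads or adaptive optimizers remove them.

## A Preliminaries

We use the weights $P_j$ without normalizing them, which only rescales time. Tokens that occur in no prompt are ignored. Unless stated otherwise, the constants $c,C>0$ depend only on $n$, $T$ and the number of noise tokens. Put $b=\log(1/\delta)$ and $B=\log(1/\varepsilon)$.

**The flow.** Index the prompts by $i$, and let $I_j$ be the set of prompts in block $j$. A prompt $i\in I_j$ has weight $p_i\ge cP_j$, logits $F_i$, and prediction $\hat p_i$. Its total attention on token $z$ is $\alpha_{iz}$. Define
$$\ell(F,a)=-\log\operatorname{softmax}(F)_a,\qquad L_j=\sum_{i\in I_j}p_i\,\ell(F_i,j),\qquad L_J=\sum_{j\in J}L_j.$$
For $i\in I_j$ and $a\ne j$, set
$$\lambda_{ia}=p_i\hat p_i(a),\qquad \lambda_i=\sum_{a\ne j}\lambda_{ia},\qquad \rho_i=p_i(e_j-\hat p_i)=\sum_{a\ne j}\lambda_{ia}(e_j-e_a).$$
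Gradient flow is then
$$\dot v_z=\sum_i\alpha_{iz}\rho_i,\qquad \dot k_z=\sum_i\alpha_{iz}\langle\rho_i,v_z-F_i\rangle.\tag{1}$$
It exists for all time because $L$ is smooth and nonnegative. The sum $\sum_zk_z$ is conserved. Adding a constant vector to any $v_z$ does not affect (1), so we take every $v_z$ to have mean zero.

We write $G=\|\nabla L\|$. The *length* of a piece of trajectory is $\int G\,dt=\int|dL|/G$.

**Leaders and margins.** The *leader* of a prompt is $q$ in block 1, its subject $h$ in block 2, and $r$ in block 3. Its other tokens are *followers*, and $\beta_i$ is their total attention. We call $\mathrm{EOS}$, the noise tokens and the subjects in $\mathcal O$ *minor*.

For $i\in I_j$ with $j\le3$ and leader $z_i$, and for $a\ne j$, define
$$m_{ia}=F_i(j)-F_i(a),\qquad M_{ia}=v_{z_i}(j)-v_{z_i}(a),\qquad \Delta_{iza}=M_{ia}-\big(v_z(j)-v_z(a)\big).$$
The margin lost to the followers is
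$$y_{ia}=M_{ia}-m_{ia}=\sum_{z\ne z_i}\alpha_{iz}\Delta_{iza}.$$
If $\ell(F_i,j)\le\kappa\le C_0$, then, with constants depending on $C_0$,
$$m_{ia}\ge\log(1/\kappa)-C,\qquad \lambda_i\le p_i\,\ell(F_i,j)\le C\lambda_i.\tag{2}$$

Let $u_j=e_j-\frac14\mathbf 1$. The *ideal values* at depth $\tau$ are
$$v^\tau_q=\tau u_1,\qquad v^\tau_h=(\tau-b)_+u_2,\qquad v^\tau_r=\tau u_3,\qquad v^\tau_z=0\ \text{ for minor }z.$$

**Lemma 1 (Calibration).** For $\eta\in(0,1]$ and distinct answers $a,a'$, let
$$\psi_\eta(d)=\log(1+e^{-d})+\eta\log(1+e^d),\qquad \Psi(v)=\ell(v,a)+\eta\,\ell(v,a').$$
The function $\psi_\eta$ is uniquely minimized at $d=\log(1/\eta)$. Its minimum $\ell_\eta$ satisfies $0\le\ell_\eta/\eta-\log(1/\eta)\le2$. If $\|\nabla\Psi(v)\|\le\eta/2$, then $\Psi(v)\le\ell_\eta+4\|\nabla\Psi(v)\|$.

*Proof.* The claims about $\psi_\eta$ are direct calculations. Let $\bar p=\operatorname{softmax}(v)$ and $p^*=(e_a+\eta e_{a'})/(1+\eta)$. Then
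$$\nabla\Psi=(1+\eta)(\bar p-p^*),\qquad \Psi-\ell_\eta=(1+\eta)\,\mathrm{KL}(p^*\|\bar p).$$
The hypothesis gives $\bar p\ge p^*/2$ coordinatewise. Each of the two terms of the divergence is therefore at most $2\|\bar p-p^*\|$. ∎

**Lemma 2 (Gradient bound).** Let $J\subseteq\{1,2,3\}$. Suppose that every prompt in these blocks has loss at most $C_0$, has $\beta_i\le1/6$, and satisfies $\alpha_{iz}\Delta_{iza}\ge-C_0$ for all followers $z$ and wrong answers $a$. Then, summing over these prompts,
$$L_J+\sum_{i,a}\lambda_{ia}|y_{ia}|\le C\|\nabla L_J\|,$$
where $C$ also depends on $C_0$.

*Proof.* Raise coordinate $j$ of the value of every leader of each block $j\in J$. This decreases $L_J$ at rate at least $\sum_i\lambda_i(1-2\beta_i)$. By (2), $L_J\le C\sum_i\lambda_i\le C\|\nabla L_J\|$.

Now move the keys in the direction $\kappa$ that equals $0,1,2,3$ on the minor tokens, $q$, $\mathcal H$, $r$ respectively. Let $\bar\kappa_i=\sum_z\alpha_{iz}\kappa_z$. By (1), the rate of decrease is
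$$\sum_{i,a}\ \sum_{z\ne z_i}(\bar\kappa_i-\kappa_z)\,\lambda_{ia}\alpha_{iz}\Delta_{iza}.$$
For every follower, $\bar\kappa_i-\kappa_z\in[1/2,3]$. The negative terms sum to at least $-C\sum_i\lambda_i$. The absolute values of all terms therefore sum to at most $C\|\nabla L_J\|$. ∎

The next lemma is the erasure step. A leader keeps its ideal shape under a persistent perturbation, provided that the perturbation is small relative to the gradient.

**Lemma 3 (Erasure).** Let $z$ be a leader of block $j$. Let $\tau(t)$ and $\Gamma(t)>0$ be functions on a time interval, and put $\tau_j=\tau+\log P_j$. Suppose that on this interval:

1. $e^{-\tau}\le C_0\Gamma$ and $\Gamma\le C_0\dot\tau$;
2. the prompts led by $z$ satisfy $M_{ia}\ge\tau_j-C_0$ and $\lambda_{ia}|y_{ia}|\le C_0\Gamma$;
3. all other prompts together contribute at most $\Gamma/(16C_0)$ in norm to $\dot v_z$.

Then $\|v_z-\tau_ju_j\|_\infty\le C(1+x_0)$ throughout. Here $x_0$ is the initial value of the left side, and $C$ also depends on $C_0$.

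*Proof.* For $a\ne j$, put $D_a=-v_z(a)-\tau_j/4$. Since $v_z$ has mean zero,
$$M_{ia}=\tau_j+D_a+\sum_{a'\ne j}D_{a'}.$$
Summing hypothesis 2 over $a$ gives $\sum_aD_a\ge-C_0$.

Suppose that $D_a\ge K$, so that $M_{ia}\ge\tau_j+K-C_0$, and let $Y>0$. If $y_{ia}\le Y$, then $\lambda_{ia}\le p_ie^{Y-M_{ia}}\le Ce^{Y-K}\Gamma$. Otherwise $\lambda_{ia}\le C_0\Gamma/Y$. Hence
$$-\dot v_z(a)\le\Big(Ce^{Y-K}+\frac CY+\frac1{16C_0}\Big)\Gamma<\frac{\dot\tau}4,$$
once $Y$ and then $K$ are large constants. So $D_a\le\max(K,x_0)$ at all times. The bound on $\sum_aD_a$ gives the matching lower bounds. ∎

## B Proof of Theorem 2

We first show that a ranking persists until the next rare block begins to matter.

**Lemma 4 (Persistence).** There is a constant $\tau_*$ for which the following holds in each of two cases:

- (a) $J=\{1,3\}$, $\varepsilon=0$ and $\eta=\delta$;
- (b) $J=\{1,2,3\}$ and $\eta=\varepsilon$.

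Let $\eta\le1/e$, $\tau=\log(1/L_J)$ and $\bar\tau=\log\frac1\eta-2\log\log\frac1\eta$. Suppose that at some time $\tau=\tau_0\in[\tau_*,\bar\tau]$ and $\|v-v^{\tau_0}\|_\infty\le\tau_0^{2/5}$. In case (b), suppose also that $\tau_0\ge b$. Then $\tau$ increases to $\bar\tau$ in finite time. Until then, $\dot\tau\ge ce^{-\tau}$, all $y_{ia}$ in blocks 1 and 3 are nonnegative, and
$$\|v-v^\tau\|_\infty\le C\tau_0^{2/5}\big(1+\log(\tau/\tau_0)\big).\tag{3}$$
The constants do not depend on $\delta$ or $\varepsilon$.

*Proof.* We work on the maximal interval where $\tau_0\le\tau\le\bar\tau$ and $\|v-v^\tau\|_\infty\le\sqrt\tau$. Let $x=1+\max_z\|v_z-v_z^\tau\|_\infty$, where the maximum is over the leaders of the blocks in $J$.

*Step 1: Attention.* For $j\in J$ we have $\tau_j=\tau+\log P_j\ge0$. So (2) gives $m_{ia}\ge\tau_j-C$, and thus $y_{ia}\le Cx$.

In blocks 1 and 3, every follower has $\Delta_{iza}\ge\tau/2$. Hence $y_{ia}\ge0$ and $\beta_i\le Cx/\tau$ in these blocks. In particular, $e^{k_z-k_q}\le Cx/\tau$ for all minor $z$.

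In case (b), consider also block 2. There $\Delta_{iq1}\ge\tau/2$. The other followers have $|\Delta_{iz1}|\le C\tau$ and attention at most $C(x/\tau)\alpha_{iq}$. Thus $y_{i1}\ge\alpha_{iq}\tau/4$, and again $\beta_i\le Cx/\tau$.

Finally, every $\Delta_{iza}$ is at least $-C\sqrt\tau$. It follows that $\alpha_{iz}\Delta_{iza}\ge-C$ and $M_{ia}\ge\tau_j-C$.

*Step 2: The clock.* Put $\Gamma=\|\nabla L_J\|$. Lemma 2 gives $e^{-\tau}+\sum\lambda_{ia}|y_{ia}|\le C\Gamma$. The remaining block has gradient at most $C\eta\tau\le Ce^{-\tau}/\tau\le C\Gamma/\tau$. Therefore
$$\dot\tau\ge\frac{\Gamma^2}{2L_J}\ge c\Gamma\ge ce^{-\tau}.$$

*Step 3: Values.* The rare block and the prompts in which $z$ is a follower together contribute at most $C(x/\tau)\Gamma$ to $\dot v_z$. Lemma 3 therefore applies to every leader, and gives $x\le C\tau_0^{2/5}$. Every other token then satisfies $\|dv_z/d\tau\|\le C\tau_0^{2/5}/\tau$. Integrating proves (3).

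For large $\tau_*$, the right side of (3) is strictly less than $\sqrt\tau$. So the interval ends only when $\tau=\bar\tau$. ∎

With $\tau=\log(1/L_{\{1,2,3\}})$, define the open set
$$\mathcal U(\tau_1)=\big\{\theta:\ \max(\tau_*,b)<\tau<\tau_1,\ \ \|v-v^\tau\|_\infty<\tau^{2/5}\big\}.$$
This set does not depend on $\varepsilon$.

**Lemma 5 (The trap).** Fix $\delta$ and $\tau_1$. For all sufficiently small $\varepsilon>0$, every trajectory that enters $\mathcal U(\tau_1)$ hallucinates forever.

*Proof.* Constants may now depend on $\delta$ and $\tau_1$. The notation $o(\cdot)$ refers to $\varepsilon\to0$ and is uniform in time.

By Lemma 4(b), the flow reaches a point with $L_{\{1,2,3\}}=\varepsilon B^2$ and $\|v-v^B\|_\infty=O(\log B)$. From then on, $L\le2\varepsilon B^2$. We redefine the clock by
$$E=L-\ell_\varepsilon,\qquad \tau=\log(1/E),\qquad \sigma=\max(\tau,B).$$
Put $M_a=v_r(3)-v_r(a)$, $\omega_h=e^{k_h-k_r}$ and $\omega=\min_h\omega_h$. Consider the following conditions, for all $h\in\mathcal H$ and all minor $z$:

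- **(R1)** $\|v_q-v_q^\sigma\|_\infty$, $\|v_h-v_h^\sigma\|_\infty$ and $|M_4-B|$ are at most $B^{0.1}$, and $M_1,M_2\ge B/2$.
- **(R2)** $\|v_z\|_\infty\le\sigma/100$ and $\|v_r\|_\infty\le B^{0.1}\sigma$.
- **(R3)** $e^{k_z-k_q}$ and $e^{k_q-k_h}$ are at most $B^{0.2}/\sigma$, and $\omega_h\le B^{-0.8}$.

At the starting point $E>0$, and all three conditions hold strictly by (3) and Step 1 of Lemma 4. We work on the maximal interval where they hold, and show that they remain strict.

*Step 1: The head is no better than the relation-only predictor.* In a prompt containing $r$, each minor token has attention at most $CB^{0.4}\sigma^{-2}\omega$. Its attention times $\|v\|_\infty$ is therefore $o(\omega)$. By (R1), $\Delta_{iha}\ge B/3$ in block 3. Consequently
$$y_{ia}=\alpha_{ih}\Delta_{iha}+o(\omega)\ge cB\omega_h\quad(i\in I_3\text{ with subject }h),\qquad \|F_i-v_r\|=o(\omega)\quad(i\in I_4).\tag{4}$$

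Let $d_i=F_i(3)-F_i(4)$ and $d^+=\max_{i\in I_3}d_i$. By (4), $d_i\ge d^+$ for all $i\in I_4$. We can now write
$$\begin{aligned}E={}&L_1+L_2+\big[\psi_\varepsilon(d^+)-\ell_\varepsilon\big]+\sum_{i\in I_3}p_i\big[\ell(F_i,3)-\log(1+e^{-d^+})\big]\\&+\sum_{i\in I_4}p_i\big[\ell(F_i,4)-\log(1+e^{d^+})\big],\end{aligned}\tag{5}$$
and every bracket is nonnegative. In particular, $E\ge L_1+L_2>0$.

*Step 2: Blocks 3 and 4 barely move the other values.* Define
$$\Lambda=\sum_{i\in I_3}\lambda_i,\qquad \Phi=\sum_{i\in I_3}\sum_a\lambda_{ia}y_{ia}.$$
In blocks 3 and 4, both $\alpha_{ir}$ and $\hat p_i(3)$ equal $1-o(1)$. The equation for $\dot v_r(3)$ thus gives
$$\Lambda\le2(\varepsilon+G),\qquad \varepsilon\le2(\Lambda+G).\tag{6}$$
By (4), $\sum_{I_3}\beta_i\lambda_i\le C\Phi/B$. Together with (6), this gives $\varepsilon\omega\le C\Phi/B+2\omega G$. On the other hand, (1) and (4) give $\dot k_r\ge\Phi/2-\varepsilon\omega$. Combining these,
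$$\Phi\le CG,\qquad \varepsilon\omega+\sum_{i\in I_3}\beta_i\lambda_i=o(G).\tag{7}$$

For $z\ne r$, it follows from (4) and (7) that blocks 3 and 4 contribute $o(G)$ to $\dot v_z$ and $O(G)$ to $\dot k_z$. Hence $\|\nabla(L_1+L_2)\|\le CG$. In blocks 1 and 2, every follower has $\Delta_{iza}\ge\sigma/2$. Lemma 2 now gives
$$L_1+L_2+\sum_{i\in I_1\cup I_2}\sum_a\lambda_{ia}y_{ia}\le CG.\tag{8}$$

*Step 3: A gradient inequality.* We have $L_3\le C\Lambda$, $L_4\le\varepsilon(M_4+1)$ and $\ell_\varepsilon\ge\varepsilon B$. So (6) and (8) give
$$E\le CG+C\varepsilon\big(1+|M_4-B|\big).\tag{9}$$

For a finer bound, let $\Psi(v)=\ell(v,3)+\varepsilon\,\ell(v,4)$. By convexity of $\ell$, (4) and (7),
$$L_3+L_4-\Psi(v_r)\le\sum_{i\in I_3\cup I_4}\langle\rho_i,v_r-F_i\rangle\le CG.$$
Let $\bar p=\operatorname{softmax}(v_r)$. For $i\in I_3$, the prediction is a Lipschitz function of $(e^{-m_{ia}})_a$, and
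$$0\le e^{-m_{ia}}-e^{-M_a}\le2\hat p_i(a)\,y_{ia}.$$
Thus $\sum_{I_3}p_i\|\hat p_i-\bar p\|\le C\Phi$. The same sum over $I_4$ is at most $\varepsilon\omega$. With (7), this shows that $\dot v_r=-\nabla\Psi(v_r)+O(G)$, so $\|\nabla\Psi(v_r)\|\le CG$.

By Lemma 1 and (8), $E\le CG$ whenever $G\le c\varepsilon$. In all cases, therefore,
$$G\ge c\min(E,\varepsilon).\tag{10}$$

*Step 4: The conditions remain strict.* We begin with the keys. In block 3, (2) gives $M_a\ge m_{ia}\ge B-3\log B$. This improves the lower bounds on the $M_a$ in (R1). By (4), it also gives $\omega_h\le CB^{-0.9}$. In blocks 1 and 2, (2) and (5) give $m_{ia}\ge\tau-C\ge\sigma-C\log B$. So $y_{ia}\le CB^{0.1}$ and $\beta_i\le CB^{0.1}/\sigma$ there. Thus (R3) holds strictly.

For the values, consider three ranges of $E$.

- *$E\ge\varepsilon\log^2B$.* As long as the length travelled is at most $\log^{3/2}B$, (9) gives $G\ge cE$. This range therefore has length $O(\log B)$.
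- *$\varepsilon\le E\le\varepsilon\log^2B$.* By (10), this range has length $O(\log^2B)$. So $\|v-v^B\|_\infty=O(\log^2B)$ until $E=\varepsilon$, which is reached in finite time.
- *$E\le\varepsilon$.* Now $\sigma=\tau$, and (10) gives $e^{-\tau}\le CG$ and $\dot\tau=G^2/E\ge cG$.

In the last range, $\dot\tau\ge cG$ implies $\|v_r\|\le C\tau$. By (7), (8) and (R3), each minor token has $\|\dot v_z\|=o(G)$, and hence $\|v_z\|=o(\tau)$. The same bounds verify the hypotheses of Lemma 3 with $\Gamma=G$, for $q$ and for every $h$. Their values therefore stay within $O(\log^2B)$ of the ideal values. Finally,
$$\varepsilon(M_4-1)\le L_4\le\ell_\varepsilon+\varepsilon,$$
so $M_4\le B+4$. Thus (R1) and (R2) hold strictly, and the interval is infinite.

*Step 5: The limit.* By (10), eventually $\dot E\le-cE^2$, so $E=O(1/t)$. Every term of (5) is then $O(1/t)$. In particular $L_1+L_2\to0$ and $d^+\to B$.

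We have $\ell(F_i,3)\ge\log(1+e^{-d_i})$ and $\ell(F_i,4)\ge\log(1+e^{d_i})$. In both cases the difference equals $-\log(\hat p_i(3)+\hat p_i(4))$. So on every prompt containing $r$, the mass on answers 1 and 2 vanishes, and $|d_i-d^+|=O(1/t)$ with a constant depending on $\varepsilon$. Hence $\hat p_i\to p^*(\cdot\mid r)$. By (4), $\omega_h=O(1/t)$ for every $h$. By (R3), the subjects in $\mathcal O$ receive even less attention. ∎

*Proof of Theorem 2.* Take $v=v^{\tau_0}$ for a large $\tau_0$. Give the minor tokens, $q$, $\mathcal H$, $r$ the keys $0,K,2K,3K$. For large $K$ we have $L_{\{1,2,3\}}\asymp e^{-\tau_0}$, so this point lies in $\mathcal U(2\tau_0)$. Now apply Lemma 5. ∎

## C Proof of Theorem 1

In this section $T=3$. We first follow the flow from $\theta=0$ with $\varepsilon=0$. By symmetry, subjects in the same group then have equal parameters.

### C.1 Learning the Common Facts

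**Lemma 6.** Let $\delta=\varepsilon=0$ and $n\ge n_0$. Then $\tau=\log(1/L)\to\infty$ and $\|v-v^\tau\|_\infty=O(1)$, where $v_h^\tau=0$.

*Proof.* The flow is invariant under exchanging answers 2 and 4, and under exchanging $(\mathcal O,q,1)$ with $(\mathcal H,r,3)$. It suffices to consider block 1. Write
$$\begin{gathered}v_q=(2X+W,-X,-W,-X),\qquad v_o=(2X_o+W_o,-X_o,-W_o,-X_o),\\ v_{\mathrm{EOS}}=2X_e(1,-1,1,-1).\end{gathered}$$
Let $w=e^{k_{\mathrm{EOS}}-k_q}$, $\omega=e^{k_o-k_q}$ and $\pi=\hat p(3)/(1-\hat p(1))$. We use $M=2X+W$ as the clock. By (1),
$$X'=\frac{1-\pi}2,\qquad W'=\pi,\qquad (X_o,W_o)'=\frac\omega n(X,W)',\qquad X_e'=wX'.$$

Put $U=W-X$. The quantities $U'$, $\pi-\frac13$ and $F(3)-F(2)$ all have the sign of
$$4wX_e-\omega(W_o-X_o)-U.\tag{11}$$
Let $\mu_z$ be the inner product of $v_z$ with $(1,-\frac{1-\pi}2,-\pi,-\frac{1-\pi}2)$, and let $\bar\mu$ be its average under the attention weights. Then
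$$\mu_q=4X+(1+\pi)U\in[M,2M],\qquad \mu_{\mathrm{EOS}}=4(1-\pi)X_e.$$
Set $\chi=\mu_{\mathrm{EOS}}/\mu_q$ and $\xi=\mu_o/\mu_q$. Since $\mathrm{EOS}$ occurs in both blocks, (1) gives
$$\begin{aligned}(\log w)'&=-\frac{\mu_q\,Q}{1+w+\omega},\qquad Q=\omega\big[1-\xi-2w(\chi-\xi)\big]+3w(1-\chi),\\ (\log\omega)'&=\frac\omega n(\mu_o-\bar\mu)-(\mu_q-\bar\mu).\end{aligned}$$
As $M\downarrow0$, we have $w,\omega\to1$, $\chi\to\frac23$ and $\xi\to\frac1n$. So both derivatives are negative for small $M>0$. Consider the maximal interval on which they are negative. There $w,\omega\le1$, so $X_e\le X$, $W_o\le M/n$ and $0\le\xi\le1/n$.

We bound $\chi$ using (11). First, $U\ge-M/n$, because $U'>0$ whenever this fails. So $(1+2/n)\mu_q\ge4X$. Next, if $\pi\ge\frac13$, then $\mu_{\mathrm{EOS}}\le\frac83X_e$. If instead $\pi<\frac13$, then $U\ge4wX_e-M/n$, and so $(1+2/n)\mu_q\ge4(1+w)X_e$. For $n\ge40$ we conclude that
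$$\chi\le\Big(1+\frac2n\Big)\frac{X_e}X\ \text{ always},\qquad \chi\le0.7\ \text{ when }w\ge\tfrac12.$$

When $w\ge\frac12$, it follows that $Q\ge-0.4w+0.9w=w/2$. Since $|(\log w)'|\le CM$, we have $w\ge\frac12$ on an interval $[0,M_0]$ that does not depend on $n$. On this interval, $w\le e^{-M^2/24}$ and $X'$ is bounded below. Hence $X_e/X\le1-c_1$ at $M_0$, for an absolute constant $c_1>0$. The ratio $X_e/X$ is a running average of the decreasing function $w$, so this bound persists.

Take $n_0\ge\max(40,4/c_1)$. When $w<\frac12$, we then have $\chi\le1-c_1/2$. The bracket in $Q$ is nonnegative in this case, so $Q\ge c_1w$.

In both cases $\chi\le1$, which gives $\mu_q-\bar\mu\ge c\,\omega M$ and $\mu_o\le\mu_q$. Therefore
$$(\log w)'\le-cMw,\qquad (\log\omega)'\le-cM\omega.$$
So the interval never ends, and $w,\omega\le C/(1+M^2)$.

It follows that $X_e$, $X_o$ and $W_o$ are bounded, and by (11) so is $U$. Thus $v_q$ and the logits of block 1 both equal $\frac43Mu_1+O(1)$. This gives $L\asymp\dot M\asymp e^{-4M/3}$. Hence $M\to\infty$ and $\tau=\frac43M+O(1)$. ∎

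### C.2 The Subject Overtakes the Relation

**Lemma 7.** Let $n\ge n_0$ and $\varepsilon=0$, and let $\delta$ be sufficiently small. Then $L$ reaches $\delta/2$ in finite time, and at that time $\|v-v^b\|_\infty=O(\log^3b)$.

*Proof.* Here $o(\cdot)$ refers to $\delta\to0$. All prompts in a block have the same logits and attention weights, so we index these by the block. We write $\rho_j$ and $\lambda_j$ for the sums over block $j$, and $Z_j$ for its softmax denominator. From (1),
$$\Big|\frac d{dt}e^{-k_z}\Big|\le C\|v\|\sum_{j\le3}\frac{\lambda_j}{Z_j}.\tag{12}$$

*Step 1: Reaching the plateau.* By Lemma 6 and continuity in $\delta$, the hypothesis of Lemma 4(a) holds at a fixed time $t_0$ for all small $\delta$. So there is a time $t_1\le t_0+C/(\delta b^2)$ at which
$$L_1+L_3=\delta b^2,\qquad L\le2\delta b^2,\qquad \|v-v^b\|_\infty=O(\log b).$$

On $[t_0,t_1]$ we have $\dot k_r\ge0$ and $\dot k_q\ge-C\delta b$, so every $Z_j$ is at least $c$. Also $\int\sum_j\lambda_j\,dt\le Cb$, because $\lambda_1+\lambda_3\le C\dot\tau$ and $\lambda_2\le\delta$. By (12), $e^{-k_z}\le Cb^2$ for every $z$. Since the keys sum to zero, $\|k(t_1)\|=O(\log b)$.

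*Step 2: Gradient inequalities.* Let $t\ge t_1$ and $x=\|v-v^b\|_\infty+\log b$, and suppose that $x\le\sqrt b$. In blocks 1 and 3, all margins are at least $b-3\log b$, and every $\Delta_{iza}$ is at least $b/2$. Thus $\beta_1,\beta_3=o(1)$ and $\dot k_r\ge0$.

The equations for $\dot v_r(3)$ and $\dot k_r$ give $\lambda_3(1+b\beta_3)\le CG$. Hence $L_3+\|\nabla L_3\|\le CG$. Write $\alpha_o=\alpha_{1o}$ and $\alpha_h=\alpha_{2h}$. The equations for $\dot k_o$, $\dot v_h(2)$, $\dot k_h$ and $\dot v_q(1)$ then give, in this order,
$$\lambda_1\alpha_ob\le CG,\qquad \alpha_h\lambda_2\le CG,\qquad \alpha_h\big|\langle\rho_2,v_h-F_2\rangle\big|\le CG,\qquad \lambda_1\le C(G+\lambda_2).\tag{13}$$
By convexity of $\ell$,
$$\langle\rho_2,v_h-F_2\rangle\ge L_2-\delta\,\ell(v_h,2)\ge L_2-C\delta x.\tag{14}$$

*Case A: $\alpha_h\le\frac12$.* Then $\alpha_{2q}\ge\frac12-o(1)$, so $\hat p_2(1)=1-o(1)$ and $L_2\ge0.4\,\delta b$. By (13) and (14), $\delta b\alpha_h\le CG$.

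Let $\tilde v$ be the attention average of $v_q$ and $v_{\mathrm{EOS}}$ alone, so that
$$F_1=(1-\alpha_o)\tilde v+\alpha_ov_o,\qquad F_2=(1-\alpha_h)\tilde v+\alpha_hv_h.$$
With $d(F)=F(1)-F(2)$, we have $d(F_1)\le d(\tilde v)\le d(F_2)+2b\alpha_h$. Therefore $L\ge\psi_\delta(d(F_1))-2\delta b\alpha_h$. Also $L_2\le\delta(b+Cx)$ and $L_1\le C(G+\delta)$. Together these give
$$-CG\le L-\ell_\delta\le CG+C\delta x.\tag{15}$$

Suppose further that $G\le c\delta$. The equation for $\dot v_q(1)$ gives $\lambda_1\ge\delta/4$, so $\delta b(\alpha_o+\alpha_h)\le CG$. This bounds both $\delta\|F_1-F_2\|$ and $\delta|\alpha_{1q}-\alpha_{2q}|$ by $CG$. For $\Psi(v)=\ell(v,1)+\delta\,\ell(v,2)$, we obtain
$$\dot v_q=-\alpha_{1q}\nabla\Psi(F_1)+O(G),\qquad L\le\Psi(F_1)+CG.$$
Lemma 1 gives $L-\ell_\delta\le CG$. Throughout Case A, therefore,
$$G\ge c\min\big(|L-\ell_\delta|,\delta\big).\tag{16}$$

*Case B: $\alpha_h>\frac12$.* By (13), $\lambda_1+\lambda_2\le CG$. If $G\le c\delta$, then $\hat p_2(2)\ge\frac12$ and so $L_2\le2\lambda_2$. With (14), we get
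$$L\le CG+C\delta x,\qquad G\ge c\min(L,\delta).\tag{17}$$

*Step 3: Length of the trajectory.* We follow the decreasing loss through five ranges, recalling that $\ell_\delta=\delta(b+O(1))$.

(i) *$L-\ell_\delta\ge\delta\log^2b$.* As long as $x\le\log^{3/2}b$, (15) and (17) give $G\ge c(L-\ell_\delta)$. The length is $O(\log b)$.

(ii) *$\delta\le L-\ell_\delta\le\delta\log^2b$.* By (16) and (17), $G\ge c\delta$. The length is $O(\log^2b)$. At the end of this range, $\|k\|=O(\log^2b)$.

(iii) *$|L-\ell_\delta|\le\delta$.* In either case, $\alpha_h\ge\frac14$ now implies $G\ge c\delta b$. The part of the trajectory with $\alpha_h\ge\frac14$ therefore has length $O(1/b)$. Since $\alpha_h$ is Lipschitz in $\theta$, either this part is the whole range, or Case A holds throughout the range.

In the second situation, $Z_2\le2Z_1$ and $\lambda_1\le L\le Cb\lambda_2$. Moreover $\int\lambda_3/Z_3\,dt\le Cb$, since $Z_3\ge c$ and $\dot v_r(3)\ge\lambda_3/2$. By (1) and (14),
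$$\frac d{dt}e^{-k_h}\le-cb\,\frac{\lambda_2}{Z_2}+Cb\,\frac{\lambda_3}{Z_3}.$$
As $e^{-k_h}$ stays positive, $\int\lambda_2/Z_2\,dt\le e^{C\log^2b}$. The same bound then holds for $\int\lambda_1/Z_1\,dt$. By (12) and the conservation of the key sum, $\|k\|=O(\log^2b)$ throughout the range. Hence $G\ge c\delta\alpha_h\ge\delta e^{-C\log^2b}$. With (16), the length is at most
$$C\int_{-\delta}^{\delta}\frac{du}{\max\big(|u|,\ \delta e^{-C\log^2b}\big)}=O(\log^2b).$$

(iv) *$\delta\log^3b\le L\le\ell_\delta-\delta$.* As long as $x\le\log^{5/2}b$, (15) and (17) give $G\ge c\min(\ell_\delta-L,\,L)$. The length is $O(\log b)$.

(v) *$\delta/2\le L\le\delta\log^3b$.* By (16) and (17), $G\ge c\delta$. The length is $O(\log^3b)$.

The quantity $x$ increases by at most the length travelled. So each bound on $x$ assumed above holds strictly where it is used, and $x=O(\log^3b)$ at the end. In every range $G$ is bounded away from zero, so each range is crossed in finite time. ∎

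### C.3 Conclusion

*Proof of Theorem 1.* Fix $n\ge n_0$ and a small $\delta$. By Lemma 7, the flow with $\varepsilon=0$ and $\theta(0)=0$ lies in $\mathcal U(b+1)$ at some finite time. This set is open, and the flow at a finite time depends continuously on $(\theta(0),\varepsilon)$. The flow therefore enters $\mathcal U(b+1)$ for all $(\theta(0),\varepsilon)$ near $(0,0)$. Lemma 5 completes the proof. ∎

## D Proof of Theorem 3

In this section, constants may depend on the table, on $p$, on $\gamma$ and on the initialization. Consider the direction that adds $e^{-k_s}\mathbf 1_{\mathcal A_s}$ to each $v_s$ and $e^{-k_r}\mathbf 1_{\mathcal A_r}$ to each $v_r$. This is a rescaling of the attention-only construction in [9].

On a prompt containing $(s,r)$, this direction changes the logits by $(\mathbf 1_{\mathcal A_s}+\mathbf 1_{\mathcal A_r})/Z_i$, where $Z_i$ is the softmax denominator. By disjointness, $\mathcal A_s\cap\mathcal A_r=\{a^*(s,r)\}$. The loss therefore decreases at rate at least $\sum_i\lambda_i/Z_i>0$, so $L$ has no critical points.

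If the keys and the loss are bounded, the same direction and (2) give
$$\|\nabla_vL\|\ge cL.\tag{18}$$
With frozen keys, this yields $\dot L\le-cL^2$, which proves the first claim.

Now let $L^\gamma=L+\frac\gamma2\|k\|^2$. Since $L^\gamma$ decreases along its flow, the keys and the loss are bounded, and (18) holds. By (1), $\|\nabla_kL\|\le C\|v\|L$. Consequently
$$L+\gamma\|k\|\le C(1+\|v\|)\,\|\nabla L^\gamma\|.$$
We have $\int_0^\infty\|\nabla L^\gamma\|^2\,dt<\infty$. This implies both $\|v(t)\|\le C(1+\sqrt t)$ and $\liminf_{t\to\infty}\sqrt t\,\|\nabla L^\gamma\|=0$. So $L^\gamma\to0$ along a sequence of times. Since $L^\gamma$ is monotone, $L\le L^\gamma\to0$. ∎
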